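\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Limits of the barrier property\\ in scalarization via utility functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lampariello, Sagratella, Sasso and Shikhman scalarize a smooth convex problem with $m$ objectives by a utility function of the benefits over a disagreement point. If the utility function is a barrier, projected gradient ascent with backtracking from a Slater point may ignore the disagreement constraints. We determine how far this scheme, with fixed parameters, can be improved by choosing another utility function. All utility functions considered are continuous, monotone and quasiconcave, with a nonzero, locally Lipschitz gradient inside the orthant.
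Among the concave ones, the scheme converges to a solution on every problem exactly when a supergradient condition holds on the boundary. This condition is weaker than the barrier property and admits CES functions with exponent $0<\rho<1$. In the same class, a worst-case iteration bound exists exactly for the barriers.
Next, consider problems with unit diameter, unit Slater margin, gradient bound $G\ge160$ and smoothness constant $L$. For every twice continuously differentiable barrier, the worst-case number of iterations to relative accuracy $\varepsilon\to0$ is at least of order $(G^2\ln m+L)/\varepsilon$, already in three variables. For normalized Cobb-Douglas and CES functions with $\rho\le0$ we find the exact order. For $m\ge3$, equal weights and $\rho=1-\ln m$ attain the lower bound, whereas Cobb-Douglas has at least $m$ in place of $\ln m$.
\end{abstract}

\section{Introduction}

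Scalarization replaces a multi-objective problem by a single-objective one whose solutions are (weak) Pareto optimal. Weighted sums, constraint methods and distances to a reference point are the classical choices, see \cite{ehrgott}. Lampariello, Sagratella, Sasso and Shikhman \cite{lsss} take their scalarizing functions from microeconomics. They fix a disagreement point $a$ and maximize a utility function $u$ of the benefits $a_j-f_j(x)$, $j=1,\ldots,m$. The Cobb-Douglas function leads to the Nash bargaining solution, and the functions with constant elasticity of substitution (CES) range from the weighted sum to the max-min rule. Since $u$ is defined on the nonnegative orthant, the scalarized problem carries the $m$ constraints $f_j(x)\le a_j$. The main algorithmic result of \cite{lsss} is that these can be ignored when $u$ is a \emph{barrier}, that is, constant on the boundary of the orthant and larger inside. All limit points of projected gradient ascent with backtracking, started at a Slater point, are then solutions \cite[Theorem 4.4]{lsss}. No rate is given, and the use of further utility functions is left open.

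In this paper we ask what can be gained by changing the utility function. One may hope to drop the barrier property, which excludes all CES functions with a positive exponent. One may also hope for a barrier under which the speed of the scheme does not depend on the number of ignored constraints. The first hope is justified for convergence, but not for iteration bounds. The second fails for every twice continuously differentiable barrier, and we identify one with the best possible dependence on $m$.

Section \ref{sec:setting} recalls the scheme and fixes the class of admissible utility functions. In Section \ref{sec:barrier} these are assumed to be concave. Theorem \ref{th:conv} characterizes those for which the scheme always converges to a solution. Theorem \ref{th:uniform} shows that the barriers are precisely those for which the number of iterations can be bounded in terms of the initial benefits, the Lipschitz constants, the diameter and the accuracy. The counterexamples in both theorems have affine objectives on a triangle. Section \ref{sec:lower} contains the lower bound for all twice continuously differentiable admissible barriers, Theorem \ref{th:lower}. It rests on two facts. The indifference surfaces of a barrier must have curvature of order $\ln m$ at some point that can be optimal in a well-scaled problem, and backtracking cannot avoid paying for this curvature. Section \ref{sec:examples} gives matching upper and lower bounds for Cobb-Douglas and CES functions, see Theorem \ref{th:ces} and Corollary \ref{cor:best}.

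We now relate these results to earlier work. Projected gradient methods with a line search are analyzed in \cite{iusem,bcn} for convex functions that are differentiable on the whole feasible set. Open domains are treated in \cite{sato} under blow-up of the objective at the boundary, which plays the role that the barrier property has in \cite{lsss}. In Theorem \ref{th:conv} the level sets may meet the boundary of the domain. Its condition generalizes both the barrier property and essential smoothness \cite[Section 26]{rock}. Jamming and zigzagging of gradient methods are classical phenomena \cite{wolfe,akaike}; the task here is to produce them for an arbitrary prescribed $u$. Rates for multi-objective steepest descent, which uses all $m$ gradients separately, are proved in \cite{fvv}, and lower bounds for reaching Pareto stationarity in \cite{sampaio}. These works do not compare utility functions.

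The closest relative of Theorem \ref{th:lower} is the fact that smoothing the maximum of $m$ numbers costs a factor $\ln m$ \cite{epasto,sg}, which the log-sum-exp function attains \cite{nesterov}. Our use of random signs comes from the corresponding lower bounds for prediction with expert advice \cite{cbl}. The smoothing results bound a global Lipschitz constant of the gradient. This does not suffice here, because the curvature of a barrier may sit in a region that the iterates never visit, and a line search adapts to local curvature. Propositions \ref{prop:zigzag} and \ref{prop:curv} address these two points. Our iteration bounds concern the scheme of \cite{lsss} with a fixed initial trial stepsize, as in the experiments there. They are not oracle lower bounds for arbitrary algorithms.

In short, we contribute the following.
\begin{itemize}
\item For concave admissible utility functions, we give a necessary and sufficient condition for convergence, and prove that the barrier property is necessary and sufficient for a worst-case iteration bound.
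\item For every twice continuously differentiable admissible barrier, we prove a lower bound of order $(G^2\ln m+L)/\varepsilon$ on normalized problems, for $G\ge160$ and small $\varepsilon$.
\item For normalized CES functions with $\rho\le0$ and smallest weight $\alpha$, we show that the exact order in this regime is $\big(G^2(1-\rho)\alpha^{-1/(1-\rho)}+L\big)/\varepsilon$. Hence the general lower bound is attained.
\end{itemize}

Throughout, $\|\cdot\|$ is the Euclidean norm and $\one$ is the vector of ones. Inequalities between vectors, strict or not, are componentwise. We write $\R^m_+=\{y:y\ge0\}$ and $\R^m_{++}=\{y:y>0\}$, and $\partial u(y)$ is the set of supergradients of a concave function $u$ at $y$.

\section{Scalarized problem and ascent scheme}\label{sec:setting}

For $m\ge2$, consider
\begin{equation}\label{eq:mo}
\underset{x}{\text{minimize}}\quad f(x)=\big(f_1(x),\ldots,f_m(x)\big)\qquad\text{s.t.}\quad x\in K,
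\end{equation}
where $K\subseteq\R^n$ is closed and convex, and each $f_j:\R^n\to\R$ is convex with a locally Lipschitz gradient. Given $a\in\R^m$, the vector of \emph{benefits} is $y(x)\triangleq a-f(x)$. A \emph{Slater point} is a point $x\in K$ with $y(x)>0$. By a \emph{problem} we mean a triple $(K,f,a)$ as above that has a Slater point and for which $F\triangleq\{x\in K:y(x)\ge0\}$ is bounded.

\begin{definition}
A utility function $u:\R^m\to\R\cup\{-\infty\}$ with domain $\R^m_+$ is \emph{admissible} if it is continuous, monotone and quasiconcave on $\R^m_+$, and has a locally Lipschitz, nowhere vanishing gradient on $\R^m_{++}$. An admissible $u$ is a \emph{barrier} if it equals $u(0)$ on the boundary of $\R^m_+$.
\end{definition}

An admissible $u$ has $\nabla u\ge0$ and increases strictly in the direction $\one$. In particular $u>u(0)$ on $\R^m_{++}$, so our barriers are barriers in the sense of \cite{lsss}. Conversely, a function satisfying the assumptions of \cite[Theorem 4.4]{lsss} is admissible once it is weakly strictly monotone, the property used there to make solutions weak Pareto optimal.

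The scalarized problem is
\begin{equation}\label{eq:so}
\underset{x}{\text{maximize}}\quad h(x)\triangleq u(y(x))\qquad\text{s.t.}\quad x\in K.
\end{equation}
It is solvable because $F$ is compact, and $h^*$ denotes its optimal value. Algorithm \ref{alg} is the projected gradient scheme of \cite{lsss}. For a barrier, \eqref{eq:armijo} already forces the benefits to stay positive. For other functions, the Slater test additionally rejects only boundary points, where $\nabla h$ is undefined.

\begin{algorithm}[h]
\caption{Ascent scheme for \eqref{eq:so}}\label{alg}
\KwData{$\tau,\bar t>0$, $\gamma,\delta\in(0,1)$, a Slater point $x^0$}
\For{$k=0,1,\ldots$}{
$d^k=\operatorname{Proj}_K\big(x^k+\tau\nabla h(x^k)\big)-x^k$\;
let $t_k$ be the largest $t\in\{\bar t,\bar t\delta,\bar t\delta^2,\ldots\}$ such that $x^k+td^k$ is a Slater point and
\begin{equation}\label{eq:armijo}
h(x^k+td^k)\ge h(x^k)+\gamma t\ip{\nabla h(x^k)}{d^k};
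\end{equation}

$x^{k+1}=x^k+t_kd^k$\;
}
\end{algorithm}

The parameters $\tau,\bar t,\gamma,\delta$ are arbitrary but fixed. The letters $c$ and $C$ denote positive constants that depend on these parameters only and may change from line to line. To compare different utility functions, we measure accuracy in a way that does not involve $u$.

\begin{definition}
A Slater point $x$ is \emph{$\varepsilon$-weak Pareto optimal} if no $z\in K$ satisfies $y(z)>(1+\varepsilon)y(x)$. The \emph{iteration count} of a run is the first $k$ for which $x^k$ has this property, and is $\infty$ if there is none. For $G>0$ and $L\ge0$, a \emph{$(G,L)$-problem} is a problem, in any dimension, such that $\diam K\le1$ and, on $K$, every $\nabla f_j$ is $L$-Lipschitz and has norm at most $G$.
\end{definition}

The next lemma collects standard estimates for one iteration. It is proved in the Appendix.

\begin{lemma}\label{lem:step}
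Let $u$ be admissible and let $x$ be a Slater point. Put $g=\nabla h(x)$, and let $d$ and $x^+$ be the direction and the next iterate computed at $x$.
\begin{itemize}
\item[(i)] Every $z\in K$ satisfies $\ip{g}{z-x}\ge\ip{\nabla u(y(x))}{y(z)-y(x)}$.
\end{itemize}
Suppose now that some $z\in K$ satisfies $\|z-x\|\le D$ and $\ip g{z-x}\ge\Gamma>0$. Then $d\ne0$, and the slope $\sigma\triangleq\ip gd/\|d\|$ has the following properties.
\begin{itemize}
\item[(ii)] $\tau\sigma^2\ge\ip gd\ge\frac12\min\{\Gamma,\tau\Gamma^2/D^2\}$. If $\diam K\le D$, then also $\sigma\ge\Gamma/D$.
\item[(iii)] $h(x^+)-h(x)\ge\gamma\sigma\|x^+-x\|$.
\item[(iv)] Let $r,H>0$ be such that every $x'\in K$ with $\|x'-x\|\le r$ is a Slater point and satisfies
\begin{equation}\label{eq:model}
h(x')\ge h(x)+\ip g{x'-x}-\tfrac H2\|x'-x\|^2.
\end{equation}
Then $h(x^+)-h(x)\ge c\min\{\ip gd,r\sigma,\sigma^2/H\}$. In particular, if $\diam K\le1$,
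\begin{equation}\label{eq:progress}
h(x^+)-h(x)\ge c\min\{\Gamma,\ \Gamma^2,\ r\Gamma,\ \Gamma^2/H\}.
\end{equation}
\end{itemize}
\end{lemma}

\section{Role of the barrier property}\label{sec:barrier}

In this section $u$ is admissible and concave. Then $h$ is concave, and every supergradient of $u$ is nonnegative and nonzero. Both counterexamples below use the following device.

\begin{lemma}\label{lem:triangle}
Let $T$ be the convex hull of $y^0\in\R^m_{++}$ and $p,q\in\R^m$, and let $G>0$ satisfy $G\ge\max\{1,\tau^{-1/2}\}\diam T$. Then $K=T/G$, $f(x)=-Gx$, $a=0$ is a $(G,0)$-problem. If $x$ is a Slater point and $\mu=\nabla u(y(x))$ satisfies
\begin{equation}\label{eq:vertex}
\ip\mu{p-y^0}\ge1,\qquad\ip\mu{p-q}\ge1,
\end{equation}
then the direction computed at $x$ is $d=p/G-x$.
\end{lemma}

\begin{proof}
The first assertion is clear. We have $\nabla h(x)=G\mu$, and for $b\in\{y^0,q\}$,
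\[
\ip{x+\tau G\mu-p/G}{(b-p)/G}\le(\diam T)^2/G^2-\tau\le0.
\]
Thus $p/G$ is the projection of $x+\tau\nabla h(x)$ on $K$.
\end{proof}

\subsection{Convergence}

\begin{definition}
The function $u$ is a \emph{weak barrier} if $\ip\mu y=0$ for every boundary point $y$ of $\R^m_+$ and every $\mu\in\partial u(y)$.
\end{definition}

A barrier is a weak barrier, since it is constant on each boundary ray. The condition is also satisfied, vacuously, wherever some marginal utility is infinite.

\begin{theorem}\label{th:conv}
For an admissible concave $u$, the following are equivalent:
\begin{itemize}
\item[(i)] $u$ is a weak barrier;
\item[(ii)] for every problem, all solutions of \eqref{eq:so} are Slater points;
\item[(iii)] for every problem and every Slater point $x^0$, the sequence generated by Algorithm \ref{alg} converges to a solution of \eqref{eq:so}.
\end{itemize}
If (i) fails, there are a problem with affine objectives on a triangle, a starting point, a point $z\in K$ and $\theta>0$ such that $f(z)\le f(x^k)-\theta\one$ for all $k$.
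\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $x^*$ solve \eqref{eq:so}. Then $y^*=y(x^*)$ maximizes $u$ on the convex set $Y=y(K)-\R^m_+$, whose interior meets $\R^m_{++}$. By the optimality condition \cite[Theorem 27.4]{rock}, some $\mu\in\partial u(y^*)$ satisfies $\ip\mu{y^*}\ge\ip\mu y$ for all $y\in Y$. Since $Y$ contains a positive vector, $\ip\mu{y^*}>0$. By (i), $y^*$ is not a boundary point.

(i)$\Rightarrow$(iii). Write $y^k=y(x^k)$, $\mu^k=\nabla u(y^k)$ and $g^k=\nabla h(x^k)$. The values $h(x^k)$ increase to a limit $\bar h$. Suppose that $\bar h<h^*$. The segment from $x^0$ to a solution contains a Slater point $z$ with $h(z)>\bar h$. Choose $\eta>0$ with $u(y(z)-\eta\one)\ge\bar h$. Lemma \ref{lem:step}(i) and the gradient inequality for $u$, applied to $y(z)$ and to $y(z)-\eta\one$, give
\[
\ip{g^k}{z-x^k}\ge\max\big\{h(z)-\bar h,\ \eta\|\mu^k\|_1\big\}.
\]
Apply Lemma \ref{lem:step}(ii) with $D=\diam F$. The numbers $\ip{g^k}{d^k}$ and the slopes $\sigma_k$ are bounded away from zero, and $\sigma_k\to\infty$ if $\|\mu^k\|_1\to\infty$. By Lemma \ref{lem:step}(iii), the steps have finite total length. So $x^k\to\bar x\in F$, and $\bar y=y(\bar x)$ satisfies
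\begin{equation}\label{eq:slope}
\frac{u(\bar y)-u(y^k)}{\|\bar x-x^k\|}\ge\gamma\inf_{i\ge k}\sigma_i .
\end{equation}
Here $x^k\ne\bar x$, since $h(x^k)$ increases strictly.

If $\bar x$ were a Slater point, Lemma \ref{lem:step}(iv) would apply with fixed $r$ and $H$ for all large $k$, and $h(x^k)$ would be unbounded. Hence $\bar y$ is a boundary point. Let $I=\{j:\bar y_j>0\}$, and let $G$ be a common Lipschitz constant of the $f_j$ on $F$. There are two cases.

Suppose that a subsequence of $\mu^k$ converges. Its limit belongs to $\partial u(\bar y)$, and so vanishes on $I$ by (i). Along this subsequence,
\[
u(\bar y)-u(y^k)\le\ip{\mu^k}{\bar y-y^k}\le G\|\bar x-x^k\|\sum_{j\in I}\mu^k_j=o(\|\bar x-x^k\|),
\]
because the terms with $j\notin I$ are nonpositive. This contradicts \eqref{eq:slope}.

Otherwise $\|\mu^k\|_1\to\infty$, and the right-hand side of \eqref{eq:slope} tends to infinity. Let $\hat y^k$ arise from $y^k$ by setting the coordinates outside $I$ to zero. The restriction of $u$ to the face $\{y\ge0:y_j=0,\ j\notin I\}$ is finite and concave, hence Lipschitz near the relative interior point $\bar y$. By monotonicity,
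\[
u(\bar y)-u(y^k)\le u(\bar y)-u(\hat y^k)=O(\|\bar x-x^k\|),
\]
again a contradiction.

Thus $\bar h=h^*$, and the bounded sequence $x^k$ has a limit point $x^*$ that solves \eqref{eq:so}. We finish with the quasi-Fej\'er argument of \cite{iusem}. The projection inequality $\ip{\tau g^k-d^k}{x^*-x^k-d^k}\le0$ and $\ip{g^k}{x^*-x^k}\ge0$ yield $\ip{d^k}{x^k-x^*}\le\tau\ip{g^k}{d^k}$. Together with $\|d^k\|^2\le\tau\ip{g^k}{d^k}$ and \eqref{eq:armijo}, this gives
\[
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+(2+\bar t\,)\tfrac\tau\gamma\big(h(x^{k+1})-h(x^k)\big).
\]
The last terms are summable, so $x^k\to x^*$.

Finally, let (i) fail. Then $\ip{\bar\mu}{\bar y}>0$ for some boundary point $\bar y$ and some $\bar\mu\in\partial u(\bar y)$. Choose $\theta>0$ so small that $y^0=\theta\one$ satisfies $\nu\triangleq\ip{\bar\mu}{\bar y-y^0}>0$. For $s\ge0$ put $y_s=y^0+s(\bar y-y^0)$. This vector is positive exactly when $s<1$. The supergradient inequality shows that $\bar y$ maximizes $u$ on the segment $[y^0,\bar y]$. Taking this segment as $K$, with $y(x)=x$, disproves (ii).

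For $0\le s<1$ let $\mu_s=\nabla u(y_s)$. Monotonicity of the superdifferential gives $\ip{\mu_s}{\bar y-y^0}\ge\nu$. Since $s\bar y=y_s-(1-s)\theta\one$, concavity also gives
\[
su(\bar y)+(1-s)u(0)\le u(s\bar y)\le u(y_s)-(1-s)\theta\|\mu_s\|_1 .
\]
As $u(y_s)\le u(\bar y)$, we obtain $\theta\|\mu_s\|_1\le u(\bar y)-u(0)$. Put $q=\bar y+2\theta\one$ and $p=y_R$ with $R>1$. Then
\[
\ip{\mu_s}{p-y^0}\ge R\nu,\qquad\ip{\mu_s}{p-q}\ge(R-1)\nu-2\big(u(\bar y)-u(0)\big).
\]
For large $R$, \eqref{eq:vertex} therefore holds for all $s\in[0,1)$. Run the algorithm on the problem of Lemma \ref{lem:triangle} from $x^0=y^0/G$. By induction, $y(x^k)=y_{s_k}$ with $0\le s_k<1$. Since $q\ge y_s+\theta\one$ for all $s\in[0,1]$, the point $z=q/G$ proves the last assertion and disproves (iii).
\end{proof}

\subsection{Iteration bounds}

A weak barrier that is not a barrier allows an iterate to land arbitrarily close to the boundary. The scheme recovers, but the time this takes cannot be bounded.

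\begin{theorem}\label{th:uniform}
For an admissible concave $u$, the following are equivalent:
\begin{itemize}
\item[(i)] $u$ is a barrier;
\item[(ii)] for all $y^0>0$, $G>0$, $L\ge0$ and $\varepsilon>0$, the iteration count is bounded over all $(G,L)$-problems and all starting points with $y(x^0)=y^0$.
\end{itemize}
If (i) fails, then (ii) fails already for affine objectives on triangles.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). All vectors $y(x^k)$ lie in the compact set
\[
Y=\{y:u(y)\ge u(y^0),\ y\le y^0+G\one\}\subset\R^m_{++}.
\]
On a compact neighborhood of $Y$ in $\R^m_{++}$, $\nabla u$ is bounded and Lipschitz. Hence Lemma \ref{lem:step}(iv) applies at every iterate, with $r$ and $H$ depending only on $u,y^0,G,L$. If $x^k$ is not $\varepsilon$-weak Pareto optimal, Lemma \ref{lem:step}(i) allows us to take $\Gamma=\varepsilon\min_{y\in Y}\ip{\nabla u(y)}y>0$. By \eqref{eq:progress}, each such iteration increases $h$ by a fixed amount, while $h(x^k)\le\max_Yu$.

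(ii)$\Rightarrow$(i). Suppose that $u$ is not a barrier. If it is not a weak barrier either, the example in Theorem \ref{th:conv} has infinite iteration count for small $\varepsilon$. So let $u$ be a weak barrier, and let $b$ be a boundary point with $u(b)>u(0)$.

The function $\psi(\xi)=u(\xi b)$, $\xi\ge0$, is continuous, concave and nondecreasing. Choose a point of differentiability $\xi_0>0$ with $\psi(\xi_0)<\psi(1)$. Then $\psi'(\xi_0)>0$. Choose $\xi_1>\xi_0$ so close to $\xi_0$ that
\[
\psi(\xi_1)<\psi(1),\qquad\psi(\xi_1)-\psi(\xi_0)>\gamma\psi'(\xi_0)(\xi_1-\xi_0),
\]
and put $\bar y=\xi_1b$. By the first inequality, any $\mu\in\partial u(\bar y)$ would satisfy $\ip\mu{\bar y}>0$. Hence $\partial u(\bar y)=\emptyset$, and consequently
\begin{equation}\label{eq:blowup}
\|\nabla u(y)\|_1\to\infty\qquad\text{as }y\to\bar y,\ y>0.
\end{equation}

Let $y^0=\xi_0b+\theta\one$ and $\mu^0=\nabla u(y^0)$. As $\theta\downarrow0$, the concave functions $\xi\mapsto u(\xi b+\theta\one)$ converge pointwise to $\psi$, so that $\ip{\mu^0}b\to\psi'(\xi_0)$. Moreover, $\theta\|\mu^0\|_1\le u(y^0)-u(\xi_0b)\to0$. We can therefore fix $\theta\in(0,1]$ such that
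\begin{equation}\label{eq:first}
u(\bar y)-u(y^0)>\gamma\ip{\mu^0}{\bar y-y^0}>0.
\end{equation}
As before, for $s\ge0$ the vector $y_s=y^0+s(\bar y-y^0)$ is positive exactly when $s<1$.

Put $q=\bar y+2\cdot\one$. Fix a trial stepsize $t_*=\bar t\delta^i\le1$ so small that, for every $s\in[\frac12,1)$, the vector $p=y_{s/t_*}$ satisfies \eqref{eq:vertex} with $\mu=\mu^0$. These vectors $p$ are bounded. Thus Lemma \ref{lem:triangle} gives a family of $(G,0)$-problems, indexed by $s$, with a common $G$ and a common upper bound $M$ on $h-u(0)$. Start each of them at $y^0/G$.

In the first iteration the trial stepsize $t$ produces the benefits $y_{st/t_*}$. If $s\ge\delta$, all trial stepsizes larger than $t_*$ fail the Slater test. If $s$ is close to $1$, then $t_*$ is accepted by \eqref{eq:first}. Hence $y(x^1)=y_s\to\bar y$ as $s\uparrow1$.

We claim that $y(x^k)\to\bar y$ as $s\uparrow1$ for each fixed $k\ge1$. Suppose that this holds for $k$. Then $q-y(x^k)\ge\one$ for $s$ close to $1$. Parts (i)--(iii) of Lemma \ref{lem:step}, with $z=q/G$ and $D=1$, give
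\[
\|x^{k+1}-x^k\|\le\frac M{\gamma\|\nabla u(y(x^k))\|_1},
\]
which tends to zero by \eqref{eq:blowup}. This proves the claim.

Given any $N$, we can thus choose $s$ with $y(x^k)\le\bar y+\one$ for $k=0,\ldots,N$. For $\varepsilon=1/(2+\|\bar y\|_\infty)$, all these iterates satisfy $q>(1+\varepsilon)y(x^k)$. So the iteration count exceeds $N$, although $y^0$, $G$ and $\varepsilon$ do not depend on $N$.
\end{proof}

\section{Lower bound for barrier utility functions}\label{sec:lower}

We turn to the size of the iteration bound. In this section $u$ is admissible and twice continuously differentiable on $\R^m_{++}$. It need not be concave, symmetric or homogeneous. To rule out slow convergence caused by a nearly violated Slater condition or a poor start, we normalize the Slater margin to one.

\begin{definition}\label{def:N}
$N_u(G,L,\varepsilon)$ is the supremum of the iteration count over all $(G,L)$-problems and starting points $x^0$ for which some $z\in K$ satisfies $y(z)\ge\one$ and $h(x^0)\ge h(z)$.
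\end{definition}

For $y>0$, define the normal and the curvature of the indifference surface through $y$ by
\[
w(y)\triangleq\frac{\nabla u(y)}{\|\nabla u(y)\|_1},\qquad
\chi(y)\triangleq\max\left\{\frac{-\ip v{\nabla^2u(y)v}}{\|\nabla u(y)\|_1}:\ \|v\|_\infty\le1,\ \ip{w(y)}v=0\right\}.
\]
The relevant points are those with $\ip{w(y)}y>1$, since at such a point utility decreases in the direction of the vector $\one$.

\begin{proposition}\label{prop:zigzag}
Let $y^*>0$ satisfy $\ip{w(y^*)}{y^*}>1$ and $\|y^*\|_\infty\le B$. Let $G\ge8B$ and $L\ge0$. Then, for all sufficiently small $\varepsilon>0$,
\[
N_u(G,L,\varepsilon)\ge c\,\frac{G^2\chi(y^*)+L}{B\varepsilon},
\]
where $c$ depends only on $\gamma$ and $\delta$. The bound is achieved on a box in $\R^3$, with affine objectives if $L=0$.
\end{proposition}

\begin{proof}
\emph{Construction.} We may assume that $G^2\chi(y^*)+L>0$. Let $\mu=\nabla u(y^*)$, and let $v$ attain the maximum that defines $\chi(y^*)$. Choose $\lambda\in(\sqrt\delta,1]$ such that
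\[
H\triangleq\lambda^2\|\mu\|_1\big(G^2\chi(y^*)/4+L\big)\qquad\text{satisfies}\qquad\bar s\triangleq\bar t\tau H\in\{\delta^{i+1/2}:i\in\mathbb Z\}.
\]
We measure trial stepsizes by $s=t\tau H\le\bar s$. By the choice of $\lambda$, all of them satisfy
\begin{equation}\label{eq:gap}
|1-s|\ge1-\sqrt\delta .
\end{equation}
Let $r=1/(4+4L)$, $K=[0,\frac12]\times[-r,r]\times[0,\frac12]$, $a=0$ and $f=-y$, where
\[
y(x)=(1+8\varepsilon x_1)y^*+\tfrac G2\lambda x_2v-\tfrac L2\lambda^2x_2^2\one+2x_3(\one-y^*).
\]
Note that $B>1$. For $\varepsilon\le\frac18$ we have $\|\nabla f_j\|\le B+\frac G2+\frac14+2B\le G$ on $K$, so this is a $(G,L)$-problem. The point $z=(0,0,\frac12)$ has $y(z)=\one$. Put $\beta=8\varepsilon\ip\mu{y^*}$ and $x^0=(0,-\beta/H,0)$. Since $\ip\mu{\one-y^*}<0$, quasiconcavity gives $u(y^*)>u(\one)$. Hence, for small $\varepsilon$, $x^0$ is a Slater point with $h(x^0)\ge h(z)$.

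\emph{One iteration.} Below, $o(\cdot)$ and $O(\cdot)$ refer to $\varepsilon\to0$ with all other data fixed, and are uniform in the points and stepsizes concerned. On the strip
\[
\Sigma=\{x:0\le x_1\le\tfrac12,\ |x_2|\le\sqrt\varepsilon,\ x_3=0\}
\]
we have $y(x)=y^*+o(1)$. So, for small $\varepsilon$, $\Sigma$ consists of Slater points, and on it
\[
\partial_1h=\beta(1+o(1)),\qquad\partial_3h<0,\qquad
\nabla^2_{(x_1,x_2)}h=\begin{pmatrix}0&0\\0&-H\end{pmatrix}+o(1).
\]
Since $\ip\mu v=0$, the derivative $\partial_2h(x_1,0,0)$ is $O(\varepsilon)$ and vanishes for $x_1=0$. Define $\omega(x)=\partial_2h(x)/\beta$. Then $\omega(x^0)=1+o(1)$.

Put $\omega_1=2/\sqrt\gamma$ and $\Omega=(1+\bar s)\omega_1+1$. Consider $x\in\Sigma$ with $x_1\le\frac14$ and $|\omega|\le\Omega$, where $\omega=\omega(x)$. The estimates above give $x_2=O(\varepsilon)$. The projection on the box therefore only removes the third component of the gradient, so that $d=\tau(\partial_1h,\partial_2h,0)=O(\varepsilon)$. All trial points lie in $\Sigma$. By Taylor's formula,
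\begin{align}
h(x+td)-h(x)-\gamma t\ip{\nabla h(x)}d&=t\tau\beta^2\Big[(1-\gamma)(1+\omega^2)-\tfrac12s\omega^2+o(1)\Big],\label{eq:test}\\
\omega(x+td)&=(1-s)\omega+s\cdot o(1).\label{eq:update}
\end{align}
From now on $s$ is the accepted stepsize and $\omega^+$ is the next value of $\omega$.

\emph{Upper bound on $|\omega|$.} If $|\omega|\le\omega_1$, then $|\omega^+|\le\Omega$ by \eqref{eq:update}. If $|\omega|>\omega_1$, then \eqref{eq:test} gives
\[
s\le2(1-\gamma)(1+\gamma/4)+o(1)\le2-\gamma .
\]
Thus $|1-s|\le1-\gamma s/2$, and \eqref{eq:update} gives $|\omega^+|\le|\omega|$. By induction, the iterates stay in $\Sigma$ and satisfy $|\omega|\le\Omega$ until $x_1$ exceeds $\frac14$.

\emph{Upper bound on the stepsizes.} Put
\[
\omega_0=\sqrt{\delta(1-\gamma)/3},\qquad\underline\omega=(1-\sqrt\delta)\,\omega_0/2,\qquad s_0=2(1+\underline\omega^{-2}).
\]
We claim that $s\le s_0$ in all these iterations. This is clear if $\bar s<3$, so let $\bar s\ge3$. We show inductively that $|\omega|\ge\underline\omega$, which is true at $x^0$. If $\underline\omega\le|\omega|\le\omega_0$, there is a trial stepsize in $[3,3/\delta]$, and it passes the test by \eqref{eq:test}. Hence $s\ge3$ and $|\omega^+|\ge2\underline\omega-o(1)$. If $|\omega|>\omega_0$, the same inequality follows from \eqref{eq:gap} and \eqref{eq:update}. In both cases $|\omega^+|\ge\underline\omega$. Now \eqref{eq:test} gives $s\omega^2/2\le1+\omega^2$, which proves the claim.

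\emph{Counting.} Each of these iterations increases $x_1$ by at most $2s_0\beta/H$. So at least
\[
\frac H{8s_0\beta}\ge\frac\delta{256s_0}\cdot\frac{G^2\chi(y^*)+L}{B\varepsilon}
\]
iterations are needed before $x_1>\frac14$. An iterate $x$ with $x_1\le\frac14$ is not $\varepsilon$-weak Pareto optimal, because
$y(\frac12,x_2,0)-y(x)\ge2\varepsilon y^*>\varepsilon y(x)$.
\end{proof}

It remains to find a relevant point of large curvature. This is where the barrier property enters.

\begin{proposition}\label{prop:curv}
If $u$ is a barrier, there is $y^*>0$ with
\[
\|y^*\|_\infty\le20,\qquad\ip{w(y^*)}{y^*}\ge2,\qquad\chi(y^*)\ge\lfloor\log_2m\rfloor/65 .
\]
\end{proposition}

\begin{proof}
Let $\ell=\lfloor\log_2m\rfloor$, and let $S$ be the supremum of $\chi$ over the positive vectors satisfying the first two conditions. It suffices to prove $S\ge\ell/64$, and we may assume that $S$ is finite.

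The set $U=\{y:u(y)\ge u(4\cdot\one)\}$ is closed and convex, and it lies in $\R^m_{++}$ because $u$ is a barrier. For $v\in\R^m$ define
\[
\varphi(v)=\min\{t:t\one-v\in U\},\qquad y_v=\varphi(v)\one-v .
\]
The function $\varphi$ is convex, $\varphi(0)=4$, and
\begin{equation}\label{eq:max}
\max_jv_j\le\varphi(v)\le\max_jv_j+4 .
\end{equation}
In particular, $\|y_v\|_\infty\le20$ if $\|v\|_\infty\le8$. The implicit function theorem, applied to $u(y_v)=u(4\cdot\one)$, shows that $\varphi$ is twice continuously differentiable with $\nabla\varphi(v)=w(y_v)$. For $\|\xi\|_\infty\le1$, the vector $\zeta=\ip{w(y_v)}\xi\one-\xi$ is orthogonal to $w(y_v)$ and has $\|\zeta\|_\infty\le2$. A second differentiation therefore gives
\begin{equation}\label{eq:hess}
\ip\xi{\nabla^2\varphi(v)\xi}=\frac{-\ip\zeta{\nabla^2u(y_v)\zeta}}{\|\nabla u(y_v)\|_1}\le4\chi(y_v).
\end{equation}

We have no control of $\chi(y_v)$ where $\ip{w(y_v)}{y_v}<2$. To remove this part of the surface, put
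\[
\Phi(v)=\min_{\lambda\ge1}\big\{\lambda\varphi(v/\lambda)-2(\lambda-1)\big\}.
\]
With $w_0=\nabla\varphi(0)$ we have $\varphi(v)\ge4+\ip{w_0}v$, so the minimum is attained. As a partial minimum of a jointly convex function, $\Phi$ is convex. It is finite, hence continuous. Averaging the last inequality with the left inequality in \eqref{eq:max}, we obtain
\begin{equation}\label{eq:Phi}
\Phi(v)\ge2+\tfrac12\max_jv_j+\tfrac12\ip{w_0}v,\qquad\Phi(0)=4 .
\end{equation}

Let $\|v\|_\infty\le8$, and let $\lambda$ attain the minimum for $v$. The derivative of the minimized expression at this $\lambda$ is nonnegative, and it equals $\ip{w(y_{v/\lambda})}{y_{v/\lambda}}-2$. Thus $\chi(y_{v/\lambda})\le S$. Using the same $\lambda$ to bound $\Phi(v\pm t\xi)$ from above, we get from \eqref{eq:hess}
\[
\limsup_{t\to0}\frac{\Phi(v+t\xi)+\Phi(v-t\xi)-2\Phi(v)}{t^2}\le\frac{4S}\lambda\le4S\qquad(\|\xi\|_\infty\le1).
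\]
A continuous function on an interval is concave if its upper second symmetric derivative is everywhere nonpositive \cite[Chapter I, \S10]{zygmund}. Applied to $t\mapsto\Phi(v+t\xi)-2St^2$, this gives
\begin{equation}\label{eq:semi}
\tfrac12\Phi(v+\eta\xi)+\tfrac12\Phi(v-\eta\xi)\le\Phi(v)+2S\eta^2\qquad\text{if }\|v\pm\eta\xi\|_\infty\le8 .
\end{equation}

Since $2^\ell\le m$, there are $\xi^1,\ldots,\xi^\ell\in\{-1,1\}^m$ such that every sign pattern of length $\ell$ equals $(\xi^1_j,\ldots,\xi^\ell_j)$ for some $j$. Let $e_1,\ldots,e_\ell$ be independent uniform random signs, and put $\eta=8/\ell$ and $V=\eta\sum_ie_i\xi^i$. All partial sums have maximum norm at most $8$. Moreover $\mathbb EV=0$, and $\max_jV_j=8$ always. By \eqref{eq:Phi} and $\ell$ applications of \eqref{eq:semi},
\[
6\le\mathbb E\,\Phi(V)\le4+2S\ell\eta^2=4+128S/\ell .
\]
Hence $S\ge\ell/64$.
\end{proof}

Propositions \ref{prop:zigzag} and \ref{prop:curv}, with $B=20$, give the general lower bound.

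\begin{theorem}\label{th:lower}
There is $c>0$, depending only on $\gamma$ and $\delta$, with the following property. For every admissible barrier $u$ that is twice continuously differentiable on $\R^m_{++}$, and for all $G\ge160$ and $L\ge0$,
\[
\liminf_{\varepsilon\to0}\ \varepsilon N_u(G,L,\varepsilon)\ge c\,(G^2\ln m+L).
\]
The bound is achieved on boxes in $\R^3$, with affine objectives if $L=0$.
\end{theorem}

\section{Cobb-Douglas and CES utility functions}\label{sec:examples}

Let $\alpha_1,\ldots,\alpha_m$ be positive weights with sum one, and put $\alpha\triangleq\min_j\alpha_j$. For $\rho\le1$ consider the normalized CES and Cobb-Douglas functions
\[
u_\rho(y)=\Big(\sum_{j=1}^m\alpha_jy_j^\rho\Big)^{1/\rho}\quad(\rho\ne0),\qquad u_0(y)=\prod_{j=1}^my_j^{\alpha_j},
\]
extended by continuity to $\R^m_+$. They are concave \cite[Section 3]{lsss}, admissible and homogeneous of degree one, and $u_\rho(\one)=1$. With $p=1-\rho$ and $\mu=\nabla u_\rho(y)$, differentiation gives
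\begin{equation}\label{eq:ces}
\mu_j=\alpha_j\Big(\frac{u_\rho(y)}{y_j}\Big)^p,\qquad
-\ip v{\nabla^2u_\rho(y)v}=p\Big(\sum_{j=1}^m\frac{\mu_jv_j^2}{y_j}-\frac{\ip\mu v^2}{u_\rho(y)}\Big).
\end{equation}

\subsection{Nonpositive exponents}

For $\rho\le0$ the function $u_\rho$ is a barrier. Its worst-case iteration count is governed by
\[
A\triangleq(1-\rho)\,\alpha^{-1/(1-\rho)} .
\]

\begin{theorem}\label{th:ces}
Let $\rho\le0$ and $L\ge0$. With constants independent of $m$, $\rho$ and the weights:
\begin{itemize}
\item[(i)] if $G\ge1$ and $0<\varepsilon\le1$, then $N_{u_\rho}(G,L,\varepsilon)\le C\,(G^2A+L)\big(\varepsilon^{-1}+\ln(1+G)\big)$, and within this number of iterations even $h^*\le(1+\varepsilon)h(x^k)$ is reached;
\item[(ii)] if $G\ge32$, then $N_{u_\rho}(G,L,\varepsilon)\ge c\,(G^2A+L)/\varepsilon$ for all sufficiently small $\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
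(i) Let $z$ be as in Definition \ref{def:N}, and put $S=G^2A+L\ge1$. Fix an iterate $x$ that is not a solution, and write
\[
y=y(x),\qquad h=h(x)\ge1,\qquad\mu=\nabla u_\rho(y),\qquad\Lambda=\|\mu\|_1,\qquad M=\max\{\Lambda,h\}.
\]
Euler's identity $\ip\mu y=h$ and concavity give $\Lambda\ge u_\rho(\one)=1$. Since $p\ge1$, \eqref{eq:ces} yields
\[
y_j\ge h\,(\alpha/\Lambda)^{1/p}\ge\frac{ph}{A\Lambda},\qquad j=1,\ldots,m .
\]
If $\|y'-y\|_\infty\le h/(2A\Lambda)$, then $|y_j'/y_j-1|\le1/(2p)$ for every $j$. Consequently,
\[
y_j'\ge\frac{ph}{2A\Lambda},\qquad\partial_ju_\rho(y')\le\Big(\frac{1+1/(2p)}{1-1/(2p)}\Big)^p\mu_j\le4\mu_j,
\]
and \eqref{eq:ces} gives $-\ip v{\nabla^2u_\rho(y')v}\le8A\Lambda^2\|v\|_\infty^2/h$. For $x'\in K$ we also have $\|y(x')-y\|_\infty\le G\|x'-x\|$ and
\[
\ip\mu{y(x')-y}\ge\ip{\nabla h(x)}{x'-x}-\tfrac12\Lambda L\|x'-x\|^2 .
\]
Thus Lemma \ref{lem:step}(iv) applies with
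\[
r=\frac h{2AG\Lambda},\qquad H=\Lambda L+\frac{8AG^2\Lambda^2}h\le\frac{8SM^2}h .
\]

Let $\Delta=\min\{h^*/h-1,1\}$. Lemma \ref{lem:step}(i), applied to a solution and to $z$, shows that
\[
\max_{x'\in K}\ip{\nabla h(x)}{x'-x}\ge\max\{h^*-h,\ \Lambda-h\}\ge\Delta M/2 .
\]
For the last step, use the second term if $\Lambda\ge2h$ and the first otherwise. With $\Gamma=\Delta M/2$, each of the four terms in \eqref{eq:progress} is at least $\Delta^2h/(32S)$. Therefore
\[
\ln h(x^+)-\ln h(x)\ge c\,\Delta^2/S .
\]
On $K$ the benefits are at most $y(z)+G\one\le(1+G)y(z)$, so $h^*\le(1+G)h(x^0)$. Hence at most $CS\ln(1+G)$ iterations have $\Delta=1$. For $i\ge0$, at most $CS2^i$ iterations have $2^{-i-1}\le\Delta<2^{-i}$, because $\ln h^*-\ln h<2^{-i}$ at the first of them. Summing over the $i$ with $2^{-i}>\varepsilon$ bounds the number of iterations until $h^*\le(1+\varepsilon)h(x^k)$. By homogeneity, such an iterate is $\varepsilon$-weak Pareto optimal.

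(ii) We may assume that $\alpha_1=\alpha$, so $\alpha_1\le\frac12$. Take
\[
y^*=(y_1^*,4,\ldots,4),\qquad y_1^*=4\Big(\frac\alpha{1-\alpha}\Big)^{1/p}\le\min\{4,\,8\alpha^{1/p}\}.
\]
By \eqref{eq:ces}, $w_1(y^*)=\frac12$. Hence $\ip{w(y^*)}{y^*}>2$, and $v=(1,-1,\ldots,-1)$ is orthogonal to $w(y^*)$. Again by \eqref{eq:ces},
\[
\chi(y^*)\ge\frac p{2y_1^*}\ge\frac A{16}.
\]
Proposition \ref{prop:zigzag} with $B=4$ completes the proof.
\end{proof}

For equal weights, $A=pm^{1/p}$. For $m\ge3$ this is smallest at $p=\ln m$, where it equals $\mathrm e\ln m$. Comparing with Theorem \ref{th:lower}, we obtain an optimal utility function.

\begin{corollary}\label{cor:best}
Let $m\ge3$, $G\ge160$ and $L\ge0$. Among all admissible barriers that are twice continuously differentiable on $\R^m_{++}$, the infimum of $\limsup_{\varepsilon\to0}\varepsilon N_u(G,L,\varepsilon)$ lies between $c(G^2\ln m+L)$ and $C(G^2\ln m+L)$. The upper bound holds for the CES function with equal weights and $\rho=1-\ln m$. For the Cobb-Douglas function with any positive weights, the same quantity is at least $c(G^2m+L)$.
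\end{corollary}

\subsection{Positive exponents}

These functions are not barriers, so \cite[Theorem 4.4]{lsss} does not apply to them.

\begin{proposition}\label{prop:pos}
Let $0<\rho\le1$.
\begin{itemize}
\item[(i)] Algorithm \ref{alg} converges to a solution of \eqref{eq:so} for every problem and every Slater starting point if and only if $\rho<1$.
\item[(ii)] $N_{u_\rho}(G,L,\varepsilon)=\infty$ for all $L\ge0$, all sufficiently large $G$ and all sufficiently small $\varepsilon$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $\rho<1$. At a boundary point $y\ne0$, the one-sided derivative with respect to a vanishing coordinate is infinite, so $\partial u_\rho(y)=\emptyset$. At $y=0$ the weak barrier condition is trivial. The linear function $u_1$ violates the condition at every other boundary point. Now apply Theorem \ref{th:conv}.

(ii) Take the examples from Theorem \ref{th:uniform}, and multiply $y^0,\bar y$, the other two vertices and $G$ by a common factor larger than one, chosen so that $y^0\ge\one$. Since $u_\rho$ is homogeneous of degree one, \eqref{eq:vertex} remains valid, and so do \eqref{eq:blowup} and \eqref{eq:first} where they are used. The same arguments then show that the iteration counts are unbounded. The scaled examples are allowed in Definition \ref{def:N}, with $z=x^0$.
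\end{proof}

\begin{remark}
It is observed in \cite[Section 3.3]{lsss} that the exponents $\rho\le-1$ correspond to compromise programming, so that the range added by the utility approach is $-1<\rho\le1$. In the worst case, this range is costly for Algorithm \ref{alg} when there are many objectives. For $-1<\rho\le0$ we have $A\ge\sqrt m$, whatever the weights, and for $\rho>0$ there is no general iteration bound. The optimal exponent $1-\ln m$ lies in the range of compromise programming as soon as $m\ge8$.
\end{remark}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:step}]
(i) Each $y_j$ is concave, so $\ip{\nabla y_j(x)}{z-x}\ge y_j(z)-y_j(x)$. Multiply by $\partial_ju(y(x))\ge0$ and sum over $j$.

(ii) The direction $d$ maximizes $Q(e)=\ip ge-\|e\|^2/(2\tau)$ over $e\in K-x$. Taking $e=\theta(z-x)$ with $\theta=\min\{1,\tau\Gamma/D^2\}$ gives $\ip gd\ge Q(d)\ge\theta\Gamma/2$. In particular $d\ne0$. The optimality condition $\ip{g-d/\tau}{0-d}\le0$ gives $\|d\|^2\le\tau\ip gd$, which is equivalent to $\tau\sigma^2\ge\ip gd$. If $\diam K\le D$, then $e=(\|d\|/D)(z-x)$ belongs to $K-x$ and has $\|e\|\le\|d\|$. So $Q(d)\ge Q(e)$ implies $\ip gd\ge\ip ge\ge\Gamma\|d\|/D$.

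(iii) This is \eqref{eq:armijo}.

(iv) By \eqref{eq:model}, every stepsize up to
\[
t_0=\min\Big\{1,\ \frac r{\|d\|},\ \frac{2(1-\gamma)\ip gd}{H\|d\|^2}\Big\}
\]
passes both tests. The accepted stepsize is therefore at least $\min\{\bar t,\delta t_0\}$. Multiplying by $\gamma\ip gd$ gives the first assertion, and (ii) with $D=1$ gives \eqref{eq:progress}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{akaike} H.~Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.} 11, 1959.

\bibitem{bcn} J.~Y. Bello Cruz and T.~T.~A. Nghia. On the convergence of the forward-backward splitting method with linesearches. \emph{Optim. Methods Softw.} 31, 2016.

\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{ehrgott} M.~Ehrgott. \emph{Multicriteria Optimization}. Springer, second edition, 2005.

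\bibitem{epasto} A.~Epasto, M.~Mahdian, V.~Mirrokni and M.~Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. \emph{Advances in Neural Information Processing Systems} 33, 2020.

\bibitem{fvv} J.~Fliege, A.~I.~F. Vaz and L.~N. Vicente. Complexity of gradient descent for multiobjective optimization. \emph{Optim. Methods Softw.} 34, 2019.

\bibitem{iusem} A.~N. Iusem. On the convergence properties of the projected gradient method for convex optimization. \emph{Comput. Appl. Math.} 22, 2003.

\bibitem{lsss} L.~Lampariello, S.~Sagratella, V.~G. Sasso and V.~Shikhman. Scalarization via utility functions in multi-objective optimization. arXiv:2401.13831, 2024.

\bibitem{nesterov} Yu.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.} 103, 2005.

\bibitem{rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{sg} T.~Samakhoana and B.~Grimmer. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825, 2025.

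\bibitem{sampaio} P.~R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.

\bibitem{sato} K.~Sato. Projected-gradient analysis for open-domain convex optimization under boundary blow-up: application to controllability scoring. arXiv:2607.23674, 2026.

\bibitem{wolfe} P.~Wolfe. On the convergence of gradient methods under constraint. \emph{IBM J. Res. Develop.} 16, 1972.

\bibitem{zygmund} A.~Zygmund. \emph{Trigonometric Series}, Volume I. Cambridge University Press, second edition, 1959.

\end{thebibliography}

\end{document}
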